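# Event-Triggered Newton-Based Extremum Seeking with Unknown Packet Delays: The Sharp Monotone Rate for Scalar Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for event-triggered Newton-based extremum seeking are local, leave a residual error, and assume that control updates arrive instantly. This paper lets each update reach the zero-order hold after an unknown delay in $[0,D]$, while the dither and the noise-free output are undelayed. Updates are sent at least $h$ time units apart. We identify a critical rate $\Lambda(h,D)$, equal to $(\sqrt h+\sqrt D)^{-2}$ when $h\ge D$. With a redesigned demodulator and trigger and a sufficiently fast dither, the estimate converges globally, monotonically and exactly to the optimizer of any nondegenerate quadratic map, at any prescribed rate below $\Lambda$. The tuning does not depend on the map. For strongly convex or concave maps with bounded Lipschitz Hessian and small dither amplitude $a$, the same rates hold after a finite transient, with a bias of order $a^2$. For scalar maps, no causal controller guarantees monotone decay at a rate above $\Lambda$, even if it knows the map.

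**Keywords:** Extremum Seeking, Event-Triggered Control, Newton Method, Time-Varying Delays, Exponential Stability.

## 1. Introduction

Extremum seeking optimizes an unknown map by perturbing its input and demodulating its output. Its modern stability theory begins with Krstić and Wang (2000). Gradient schemes converge at a speed set by the unknown Hessian. The Newton schemes of Moase et al. (2010) and Ghaffari et al. (2012) remove this dependence, the latter by inverting the Hessian estimate with a Riccati filter.

When the loop is closed over a network, transmissions are costly and arrive late. Event-triggered control (Tabuada, 2007; Heemels et al., 2013) reduces their number. For linear plants, Khojasteh et al. (2016) showed how unknown delays raise the required transmission rate.

Rodrigues et al. (2025) combined event triggering with the Newton scheme. Their Theorem 1 concerns scalar quadratic maps, small initial errors and zero delay. It states convergence at a user-assigned rate, up to an error $\mathcal O(a+1/\omega)$, where $a$ and $\omega$ are the dither amplitude and frequency. Its multivariable extension (Rodrigues et al., 2026a) is also local and delay-free. For gradient schemes without delay, Abdelgalil and Poveda (2025) proved semi-global practical stability, and Rodrigues et al. (2026b) proved local practical stability without averaging.

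Extremum seeking with delays has been studied separately, for known delays (Oliveira et al., 2017) and for uncertain time-varying ones (Jbara et al., 2026; Li et al., 2026). These works give sufficient conditions for convergence when the response to the dither is itself delayed. Our setting is different, since the delay affects the control packets.

In this paper, we ask which rates remain assignable when the packets are delayed, and we strengthen the theorem of Rodrigues et al. (2025) in three steps.

1. For quadratic maps in any dimension, every rate below an explicit $\Lambda(h,D)$ is achieved globally by the actual closed loop, with no $\mathcal O(1/\omega)$ residual (Theorem 1).
2. For strongly convex or concave maps with bounded Lipschitz Hessian and small $a$, the same rates are achieved from every initial condition after a finite transient, up to a bias $\mathcal O(a^2)$ (Theorem 2).
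3. For scalar maps, no causal controller guarantees monotone decay at a rate above $\Lambda(h,D)$ (Theorem 3).

We keep the sinusoidal dither, the integrator, the hold, the Riccati filter and the hypothesis that $\omega$ is large. We change the demodulator and the trigger; Remark 1 shows that some change is unavoidable. The constants $1/\mathrm e$ and $(\ell/(\ell+1))^{\ell+1}$ that appear below are classical oscillation thresholds for delay equations (Ladas et al., 1989; Győri and Ladas, 1991). Here they are shown to constrain arbitrary transmission rules, and to be approached using only the output of an unknown map.

*Notation:* $|\cdot|$ is the Euclidean norm or the induced matrix norm. $\mathcal O(r)$ is a quantity of norm at most $Cr$, and each proof says what $C$ may depend on. For $R\in(0,\infty]$, $\operatorname{sat}_R$ is the projection onto the ball $|z|\le R$.

## 2. Problem Formulation

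The measured output is $y(t)=Q(\theta(t))$, where $Q:\mathbb R^n\to\mathbb R$ is unknown and has a unique critical point $\theta^*$. With $a>0$ and $T=2\pi/\omega$, the input is

$$
\theta(t)=\hat\theta(t)+aS(t/T),\qquad \dot{\hat\theta}(t)=u(t),\qquad S_i(\tau)=\sin(2^i\pi\tau),\quad i=1,\dots,n. \tag{1}
$$

For $n=1$, the dither is $a\sin\omega t$.

### 2.1 Delayed Actuation

The controller sends packets $u_k$ at increasing times $t_k$. Packet $k$ arrives at time $t_k+d_k$, where $d_k\in[0,D]$ is arbitrary and $D>0$. The hold applies the most recently sent packet among those received:

$$
u(t)=u_{j(t)},\qquad j(t)=\max\{k:t_k+d_k\le t\}. \tag{2}
$$

Before the first arrival, $u=0$. Several packets may be in transit, and they may overtake each other.

We say that a controller **assigns the rate $\lambda>0$** at a point $\bar\theta$ if there is a time $t_*$, independent of the delays, such that for every delay sequence

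$$
|\hat\theta(t)-\bar\theta|\le \mathrm e^{-\lambda(t-s)}|\hat\theta(s)-\bar\theta|,\qquad t\ge s\ge t_*. \tag{3}
$$

This is the inequality $\dot V\le-2\lambda V$ for $V=|\hat\theta-\bar\theta|^2$. The trigger of Rodrigues et al. (2025) is designed to enforce the same inequality on their average system.

### 2.2 Gradient Estimate, Hessian Estimate and its Inverse

Let $h>0$ be the required minimum time between transmissions, and write

$$
D=(m+f)h,\qquad m\in\{0,1,2,\dots\},\quad f\in(0,1].
$$

Let $\mathcal V$ be the space of functions on $[0,1]$ of the form

$$
\varphi(\tau)=c_0+c_1\tau+c_2\tau^2+S(\tau)^\top(G+\tau G')+\tfrac12S(\tau)^\top HS(\tau),\qquad H=H^\top.
$$

The coefficients are determined by the values of $\varphi$ on any subinterval. Indeed, if $\varphi$ vanishes there, then it vanishes on $\mathbb R$ by analyticity. Periodicity separates the powers of $\tau$, and parity separates the $S_i$ from the constants and the products $S_iS_j$. Finally, the products with $i\le j$ are trigonometric polynomials of distinct positive degrees $2^{i-1}+2^{j-1}$.

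Let $\Pi$ be the orthogonal projection of $L^2(0,1)$ onto $\mathcal V$. Denote the coefficients $G$ and $H$ of $\Pi\varphi$ by $\mathsf G[\varphi]$ and $\mathsf H[\varphi]$. These are integrals of $\varphi$ against fixed demodulation signals. If $P$ is a polynomial of degree at most two and $\varphi(\tau)=P(z+\tau z'+aS(\tau))$, then

$$
\varphi\in\mathcal V,\qquad \mathsf G[\varphi]=a\nabla P(z),\qquad \mathsf H[\varphi]=a^2\nabla^2P. \tag{4}
$$

An arrival changes the slope of $\hat\theta$ at an unknown time and invalidates (4). We therefore compare several dither periods. Put

$$
\varepsilon=(m+3)T,\qquad \mathbb T=\{\varepsilon,2\varepsilon,\dots\},
$$

with $\omega$ large enough that $\varepsilon\le h$. At $t\in\mathbb T$, split the *block* $[t-\varepsilon,t]$ into $m+3$ *windows* $[b,b+T]$, and let $y_b(\tau)=y(b+T\tau)$. Select a window with the smallest residual $\|y_b-\Pi y_b\|_{L^2}$, and set

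$$
\hat G(t)=a^{-1}\mathsf G[y_b],\qquad \hat H(t)=a^{-2}\mathsf H[y_b]. \tag{5}
$$

Both values are held until the next point of $\mathbb T$. Windowed least squares was used in extremum seeking by Hunnekens et al. (2014). Selecting a window that avoids a kink is the idea behind the ENO schemes of Harten et al. (1987).

The inverse Hessian is estimated by the filter of Ghaffari et al. (2012),

$$
\dot\Gamma=\omega_r\Gamma-\omega_r\Gamma\hat H\Gamma,\qquad \Gamma(\varepsilon)=\hat H(\varepsilon)^{-1},\qquad \omega_r>0. \tag{6}
$$

The estimated Newton vector is $N(t)=\Gamma(t)\hat G(t)$.

## 3. Event-Triggered Newton Control with Delayed Packets

Define

$$
J(z)=h\left[fz^{-m-1}+(1-f)z^{-m}\right],\qquad 
\Lambda(h,D)=\max_{0<z<1}\frac{1-z}{J(z)}. \tag{7}
$$

The quotient tends to zero at both endpoints, so it has a maximizer $q\in(0,1)$. The triggering threshold is $\sigma=1-q$. Elementary maximization gives

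$$
\Lambda=\frac1{(\sqrt h+\sqrt D)^2},\qquad \sigma=\frac{\sqrt h}{\sqrt h+\sqrt D},\qquad\text{if } h\ge D, \tag{8}
$$

$$
\Lambda=\frac1D\Big(\frac{\ell}{\ell+1}\Big)^{\ell+1},\qquad \sigma=\frac1{\ell+1},\qquad\text{if } \ell=D/h\text{ is an integer}. \tag{9}
$$

**Definition 1.** Fix a gain $K\in(0,\Lambda)$ and a level $R\in(0,\infty]$. After the event $t_k$, let

$$
e(t)=N(t_k)-N(t),\qquad \Xi(t)=\sigma|N(t_k)|-|e(t)|.
$$

The controller is specified by two rules.

1. The first event is $t_0=\varepsilon$, and
$$
t_{k+1}=\min\big\{t\in\mathbb T:\ t\ge t_k+h\ \text{ and }\ \big(\Xi(t)\le0\ \text{ or }\ t\ge t_k+D+1/K\big)\big\}. \tag{10}
$$
2. The packet sent at $t_k$ is
$$
u_k=-K\operatorname{sat}_R N(t_k). \tag{11}
$$

Since $1/K>h$, we have $h\le t_{k+1}-t_k\le D+1/K+\varepsilon$, which excludes Zeno behavior. A threshold relative to the Newton vector also appears in Rodrigues et al. (2026a). Checking the trigger on a grid follows Heemels et al. (2013).

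**Remark 1.** The rule of Rodrigues et al. (2025) enforces $\beta|e|\le\sigma|\hat G|$ between events, with $\beta>0$ and $\hat G=a\sin(\omega t)y$. Suppose that its event times increase to infinity and that $\Gamma(0)\ne0$, so that $\Gamma$ never vanishes. A zero of $\hat G$ in $(t_k,t_{k+1}]$ forces $\hat G(t_k)=0$, and then $\hat G(t_j)=0$ for all $j\le k$ by backward induction. Since $\hat G$ has arbitrarily late zeros, $u\equiv0$. Thus that rule, read literally, has no Zeno-free solution along which $\hat\theta$ moves. The difficulty caused by zero crossings is also noted by Rodrigues et al. (2026b), who add an offset to the trigger.

## 4. Closed-Loop System

Packets arriving in the interior of a block were sent during an open interval of length $\varepsilon+D\le(m+2)h$. There are at most $m+2$ of them, which gives the following property.

**(W)** In every block, $u$ is constant on the interior of at least one window. Every window contains an interval of length $T/(m+3)$ on which $u$ is constant.

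We also need two consequences of the choice of $q$. The function $1-z-\Lambda J(z)$ attains its maximum, zero, at $q$. Hence $\Lambda J(q)=\sigma$ and $\Lambda J'(q)=-1$, so that $q=m\sigma+\Lambda fhq^{-m-1}$. For $K<\Lambda$, it follows that

$$
KJ(q)<\sigma,\qquad \varrho:=\frac{m\sigma+Kfhq^{-m-1}}{q}<1. \tag{12}
$$

The first inequality keeps old packets from driving the state past the threshold during the waiting time $h$. The second makes errors of direction contract from one event to the next.

The next lemma takes the place of averaging. Write $\bar u(t)=\sup_{[t-\varepsilon,t)}|u|$.

**Lemma 1.** *Let $0<K<\Lambda$ and $0<\delta<1$. There is $\eta\in(0,h]$, depending only on $(K,h,D,\delta)$, with the following property. Suppose that $\varepsilon\le\eta$, that the closed-loop solution exists for all time, and that a locally Lipschitz function $x:[\varepsilon,\infty)\to\mathbb R^n$ with $x(\varepsilon)\ne0$ satisfies*

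$$
|\dot x-u|\le\eta(|x|+|u|)\ \text{ a.e.},\qquad |N-x|\le\eta(|x|+\bar u)\ \text{ on }\mathbb T. \tag{13}
$$

*Then, from the first arrival on, $x$ and $u$ do not vanish, and*

$$
\left|\frac{u}{|u|}+\frac{x}{|x|}\right|\le\delta,\qquad |u|\ge(1-\delta)K\min\{|x|,R\}. \tag{14}
$$

*Proof.* See Appendix A. □

## 5. Stability Analysis

The standing assumptions are the following.

- **(A1)** The actuator is the hold (2), which uses each packet on arrival. The delays are arbitrary in $[0,D]$, and $D$ is known.
- **(A2)** The dither is generated at the actuator with known phase. The estimator and the trigger read $y$ without noise or delay.

The controller of Definition 1 does not know $\hat\theta$, the delays or the sign of the Hessian, and it receives no acknowledgments.

**Theorem 1.** *Assume (A1)–(A2), let $0<\lambda<K<\Lambda(h,D)$, and take $R=\infty$. There is $\omega^*$, depending only on $(\lambda,K,h,D)$, such that the following holds for $\omega\ge\omega^*$. Let*

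$$
Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)^\top H^*(\theta-\theta^*),
$$

*with $H^*$ symmetric and nonsingular, and let $n\ge1$, $a>0$, $\omega_r>0$ and $\hat\theta(0)$ be arbitrary. Then the solution exists for all time, and the controller assigns the rate $\lambda$ at $\theta^*$, with $t_*=\varepsilon+D$. With $E(t)=\exp(-\lambda\max\{t-t_*,0\})$,*

$$
|\theta(t)-\theta^*|\le E(t)|\theta(0)-\theta^*|+\sqrt n\,a, \tag{15}
$$

$$
|y(t)-Q^*|\le|H^*|\left(E(t)^2|\theta(0)-\theta^*|^2+na^2\right), \tag{16}
$$

$$
\Gamma(t)=(H^*)^{-1},\qquad t\ge\varepsilon. \tag{17}
$$

*Proof.* See Appendix B. □

Relations (15)–(17) replace the three estimates of Rodrigues et al. (2025, Theorem 1). The only residual left is the dither itself. In the delay-free case, any $\lambda$ and any $h<1/\lambda$ are allowed, by taking $D$ small in (8).

**Theorem 2.** *Assume (A1)–(A2), let $0<\lambda<K<\Lambda(h,D)$ and $\kappa\ge1$, and take $R=a$. There are $\omega^*,\alpha^*,C>0$, depending only on $(\lambda,K,h,D,n,\omega_r,\kappa)$, with the following property. Let $Q\in C^2(\mathbb R^n)$ have an $M$-Lipschitz Hessian, and let $\mu I\preceq\pm\nabla^2Q\preceq\kappa\mu I$ for some $\mu>0$ and one choice of sign. If $\omega\ge\omega^*$ and $Ma/\mu\le\alpha^*$, then there is a point $\theta_a$, depending only on $Q$ and $a$, with*

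$$
|\theta_a-\theta^*|\le CMa^2/\mu,
$$

*such that, for every $\hat\theta(0)$, the solution exists for all time and the controller assigns the rate $\lambda$ at $\theta_a$, with*

$$
t_*=\varepsilon+D+\frac{4\kappa|\hat\theta(0)-\theta_a|}{\lambda a}.
$$

*Moreover, $|\Gamma(t)\nabla^2Q(\hat\theta(t))-I|\le CMa/\mu$ for $t\ge\varepsilon$.*

*Proof.* See Appendix C. □

For the converse, we allow any deterministic **causal controller** that sends finitely many packets in bounded time. Causality means that the transmissions in $[0,t]$ depend on the delays only through the arrivals in $[0,t)$. Such a controller may know $Q$, measure $\hat\theta$ and receive acknowledgments.

**Theorem 3.** *Assume (A1), consider any causal controller, and let $\bar\theta\ne\hat\theta(0)$.*

1. *Let $n=1$. If the controller assigns the rate $\lambda$ at $\bar\theta$ and its transmissions are always at least $h$ apart, then $\lambda\le\Lambda(h,D)$.*
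2. *If $h\ge D$ or $D/h$ is an integer, then statement 1 remains true when the spacing condition is weakened to an average one: in every run, at most $t/h+o(t)$ packets are sent in $[0,t]$.*
3. *Let $n\ge1$. If $|\hat\theta(t)-\bar\theta|\le C\mathrm e^{-\lambda t}$ for some constant $C$, all $t\ge0$ and all delay sequences, then $\lambda D\le1+\mathrm e^{-\lambda D}$. In particular, $\lambda D<1.28$.*

*Proof.* See Appendix D. □

**Corollary 1.** *Assume (A1)–(A2), and let $Q$ be a nondegenerate scalar quadratic with $\theta^*\ne\hat\theta(0)$. The supremum of the rates assignable at $\theta^*$ with transmissions at least $h$ apart is $\Lambda(h,D)$. A rate $\lambda$ is assignable with some positive minimum inter-event time if and only if $\lambda D<1/\mathrm e$.*

*Proof.* The first claim combines Theorems 1 and 3. The weighted AM–GM inequality gives $J(z)\ge hz^{-D/h}$. With $z=\mathrm e^{-v}$, we get

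$$
\frac{1-z}{J(z)}<\frac vh\,\mathrm e^{-vD/h}\le\frac1{\mathrm eD}.
$$

Thus $D\Lambda<1/\mathrm e$ for every $h$. By (9), $D\Lambda(D/\ell,D)\to1/\mathrm e$ as $\ell\to\infty$. □

Ignorance of the map therefore costs nothing in the supremal rate. By statement 3, giving up monotonicity could improve the limit $1/(\mathrm eD)$ only by a factor smaller than $3.5$, in any dimension.

## 6. Design Example

Rodrigues et al. (2025) simulate the map with $H^*=-0.15$, $Q^*=7$ and $\theta^*=5$, without delay. For their parameters, the rate stated in their theorem is $0.009\ \mathrm s^{-1}$, and they report 43 updates in 500 s.

Now allow delays of up to $D=3$ s and require $h=12$ s. Then $m=0$, each block has three windows, and (8) gives $\sigma=2/3$ and $\Lambda=1/27\ \mathrm s^{-1}$. With $K=0.037$ and $\omega$ large enough, Theorem 1 guarantees the rate $0.036\ \mathrm s^{-1}$ from every initial condition, with at most 42 updates in 500 s. By Theorem 3, no controller whose long-run average is at most one update per 12 s can assign the rate $0.038\ \mathrm s^{-1}$. These figures follow from the theorems and are not simulation results.

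## 7. Conclusion

Event-triggered Newton-based extremum seeking can be made globally convergent under unknown bounded packet delays, for quadratic maps and for the strongly convex or concave maps of Theorem 2. The guaranteed rate is independent of the Hessian and is limited by the network. For scalar maps, its supremum in the sense of (3) is exactly $\Lambda(h,D)$.

We have not computed $\omega^*$ numerically or treated measurement noise. The boundary case $\lambda=\Lambda$, the exact limit for $n\ge2$ and the exact limit without monotonicity are not settled here.

## Appendix A. Proof of Lemma 1

Take $\eta=\gamma^2$, with $\gamma>0$ small. Constants in $\mathcal O(\cdot)$ depend only on $(K,h,D)$. Put $r_k=|N(t_k)|$ and $v_k=N(t_k)/r_k$. Since $\bar u(t_0)=0$, (13) gives $r_0>0$. We prove by induction that

$$
q-\gamma\le r_j/r_{j-1}\le1+\gamma,\qquad |v_j-v_{j-1}|\le\gamma. \tag{A.1}
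$$

Assume (A.1) for $1\le j\le k$, where $k\ge0$.

**A. Age of the held packet.** Let $k-i(t)$ be the index of the packet held at time $t<t_{k+1}$. If none is held, then $u(t)=0$ and we put $i(t)=0$. Packet $k-i$, if it exists, has arrived by time $t_k+(m+f-i)h$. Therefore

$$
i(t)\le\begin{cases}m+2,&t\ge t_k-\varepsilon,\\ m+1,&t\ge t_k,\\ m,&t\ge t_k+fh.\end{cases}
$$

By (A.1), with $i=i(t)$,

$$
u=-|u|v_{k-i},\qquad |u|\le K(q-\gamma)^{-i}r_k,\qquad |v_{k-i}-v_k|\le i\gamma. \tag{A.2}
$$

In particular, $u=\mathcal O(r_k)$ on $[t_k-\varepsilon,t_{k+1})$. Then (13) gives $x(t_k)=\mathcal O(r_k)$. Since $t_{k+1}-t_k\le D+1/K+h$, Gronwall's inequality extends this bound to $[t_k,t_{k+1}]$.

**B. Motion between events.** Let $\nu(t)=r_k^{-1}\int_{t_k}^t|u|$. The vectors $v_j$ have unit length, so $v_{k-i}^\top v_k=1+\mathcal O(\gamma^2)$. Integrating (13) gives, on $[t_k,t_{k+1}]$,

$$
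x(t)/r_k=(1-\nu(t))v_k+\xi(t)+\mathcal O(\gamma^2), \tag{A.3}
$$

where $\xi(t)$ is the component of $r_k^{-1}\int_{t_k}^tu$ orthogonal to $v_k$. By (13), the same expansion holds for $N(t)/r_k$ at the points of $\mathbb T$ in this interval. The value $i=m+1$ occurs for a duration of at most $fh$, so (A.2) gives

$$
|\xi(t)|\le\frac\gamma{r_k}\int_{t_k}^ti|u|\le\gamma\left[m\nu(t)+Kfh(q-\gamma)^{-m-1}\right]. \tag{A.4}
$$

Consider $t^-=t_{k+1}-\varepsilon$. There are two cases.

- If $t^-<t_k+h$, then (A.2) and (12) give $\nu(t^-)\le KJ(q-\gamma)<\sigma$ for small $\gamma$.
- Otherwise, $\Xi(t^-)>0$ by (10). The component of (A.3) along $v_k$ then gives $\nu(t^-)\le\sigma+\mathcal O(\gamma^2)$.

The function $\nu$ is nondecreasing and grows by $\mathcal O(\varepsilon)=\mathcal O(\gamma^2)$ on $[t^-,t_{k+1}]$. Using (A.4), we obtain throughout $[t_k,t_{k+1}]$

$$
q-\mathcal O(\gamma^2)\le1-\nu\le1,\qquad |\xi|\le\varrho q\gamma+\mathcal O(\gamma^2).
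$$

Hence the right-hand side of (A.3) has norm $1-\nu+\mathcal O(\gamma^2)$. Its direction differs from $v_k$ by at most

$$
\frac{|\xi|}{1-\nu}+\mathcal O(\gamma^2)\le\varrho\gamma+\mathcal O(\gamma^2).
$$

Since $\varrho<1$, for small $\gamma$ the norm lies in $[q-\gamma,1+\gamma]$ and the direction is within $\gamma$ of $v_k$. The required smallness does not depend on $k$. Applied to $N(t_{k+1})$, this proves (A.1) for $j=k+1$.

**C. Conclusion.** Applied to $x$, the same estimates give $0<|x|\le(1+\gamma)r_k$ and $\big|x/|x|-v_k\big|\le\gamma$ on $[t_k,t_{k+1})$. When a packet is held, (A.1) gives $r_{k-i}\ge(1+\gamma)^{-m-1}r_k$. Thus

$$
\left|\frac u{|u|}+\frac x{|x|}\right|\le(m+2)\gamma,\qquad 
|u|=K\min\{r_{k-i},R\}\ge\frac{K\min\{|x|,R\}}{(1+\gamma)^{m+2}}.
$$

These imply (14) for small $\gamma$. □

## Appendix B. Proof of Theorem 1

**A. Exactness of the estimates.** Let $x=\hat\theta-\theta^*$. By (W) and (4), some window in each block has zero residual. Hence the selected window satisfies $y_b\in\mathcal V$.

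The input $u$ is constant on an initial subinterval of that window. There, $y_b(\tau)$ coincides with $Q(\hat\theta(b)+\tau Tu(b)+aS(\tau))$, which also belongs to $\mathcal V$. The two functions therefore have the same coefficients, and (4) gives

$$
\hat H(t)=H^*,\qquad \hat G(t)=H^*x(b).
$$

Thus (17) holds and the solution exists for all time. Moreover, $N(t)=x(b)$, so $|N(t)-x(t)|\le\varepsilon\bar u(t)$ on $\mathbb T$.

**B. Convergence.** If $x(0)=0$, all packets are zero and $x\equiv0$. Otherwise, choose $\delta$ with $(1-\delta)^2K\ge\lambda$. Choose $\omega^*$ so that $\varepsilon\le\eta$ for $\omega\ge\omega^*$. Since $\dot x=u$, Lemma 1 applies. From the first arrival, which occurs by time $\varepsilon+D$,

$$
\frac{d}{dt}|x|\le-(1-\delta)|u|\le-\lambda|x|\quad\text{a.e.}
$$

Before that arrival, $x$ is constant. This proves (3). Relations (15) and (16) follow from $S(0)=0$, $|S|\le\sqrt n$ and $|y-Q^*|\le\frac12|H^*||\theta-\theta^*|^2$. □

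## Appendix C. Proof of Theorem 2

Multiplying $Q$ by a nonzero constant does not change $N$. We may therefore assume $I\preceq\nabla^2Q\preceq\kappa I$, and we put $\alpha=Ma$. Constants in $\mathcal O(\cdot)$ depend only on $(K,h,D,n,\omega_r,\kappa)$. By (11), $|u|\le Ka$. Since $K\varepsilon\le Kh<1$, the estimate $\hat\theta$ moves by at most $a$ within a block.

**A. The equilibrium.** Define $g(z)=a^{-1}\mathsf G[Q(z+aS(\cdot))]$, and let $g'$ be its Jacobian. Expand $Q$ to second order and $\nabla Q$ to first order at $z$. By (4),

$$
g(z)=\nabla Q(z)+\mathcal O(\alpha a),\qquad g'(z)=\nabla^2Q(z)+\mathcal O(\alpha), \tag{C.1}
$$

uniformly in $z$. For small $\alpha$, the map $g$ is $\frac12$-strongly monotone and $2\kappa$-Lipschitz. Then $z\mapsto z-cg(z)$ is a contraction for small $c>0$, so $g$ has a unique zero $\theta_a$, and

$$
\tfrac12|z-\theta_a|\le|g(z)|\le2\kappa|z-\theta_a|. \tag{C.2}
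$$

Taking $z=\theta^*$ gives $|\theta_a-\theta^*|=\mathcal O(\alpha a)$.

**B. Estimation errors.** Fix $t\in\mathbb T$ and let $z=\hat\theta(t)$. On every window of the block, the mean value theorem and (C.1) give

$$
|y_b(\tau)-Q(z+aS(\tau))|\le\big(|g(z)|+\mathcal O(a)\big)\,\varepsilon\bar u(t).
$$

Applying $a^{-1}\mathsf G$ and using $\bar u\le Ka$, we find

$$
\hat G(t)-g(z)=\mathcal O\big(\varepsilon(|g(z)|+\bar u(t))\big). \tag{C.3}
$$

For the Hessian, let $P$ be the quadratic Taylor polynomial of $Q$ at $z$. Throughout the block, $y=P(\theta)+\mathcal O(\alpha a^2)$. By (W) and (4), the smallest residual is $\mathcal O(\alpha a^2)$.

By (W) again, the selected window contains an interval $\mathcal I$ of normalized length $1/(m+3)$ on which $P(\theta)$ coincides with some $\varphi\in\mathcal V$ satisfying $\mathsf H[\varphi]=a^2\nabla^2Q(z)$. Consequently,

$$
\|\Pi y_b-\varphi\|_{L^2(\mathcal I)}=\mathcal O(\alpha a^2).
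$$

Each $\|\cdot\|_{L^2(\mathcal I)}$ is a norm on the finite-dimensional space $\mathcal V$. By compactness, these norms are uniformly equivalent as $\mathcal I$ varies. Hence $\hat H(t)=\nabla^2Q(z)+\mathcal O(\alpha)$.

The matrix $A(t)=\nabla^2Q(\hat\theta(t))$ is $K\alpha$-Lipschitz in time, so $\hat H=A+\mathcal O(\alpha)$ also between grid points. Let $Z$ solve $\dot Z=\omega_r(\hat H-Z)$ with $Z(\varepsilon)=\hat H(\varepsilon)$. Then

$$
\frac d{dt}(Z-A)=-\omega_r(Z-A)+\mathcal O(\alpha),
$$

so $Z=A+\mathcal O(\alpha)$. For small $\alpha$, the matrix $Z$ is invertible and $Z^{-1}$ solves (6). Proceeding block by block, the solution exists for all time, with

$$
|\Gamma|\le2,\qquad \Gamma A-I=\mathcal O(\alpha). \tag{C.4}
$$

**C. Convergence.** If $\hat\theta(0)=\theta_a$, all packets vanish. Otherwise, write $g=g(\hat\theta(t))$ and let $x=A^{-1}g$, so that $|x|\le|g|\le\kappa|x|$. By (C.1), (C.3) and (C.4),

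$$
\dot x=A^{-1}(g'u-\dot Ax)=u+\mathcal O\big(\alpha(|x|+|u|)\big),
$$

$$
N-x=\Gamma(\hat G-g)+(\Gamma A-I)x=\mathcal O\big((\alpha+\varepsilon)(|x|+\bar u)\big)\quad\text{on }\mathbb T.
$$

Choose $\delta$ small, and then $\alpha$ and $\varepsilon$ small enough for Lemma 1. From the first arrival on, (14) gives

$$
\dot g=g'u=-|u|\left(\frac g{|x|}+\mathcal O(\alpha+\delta)\right).
$$

Since $|g|/|x|\ge1$ and $\lambda<K$,

$$
\frac d{dt}|g|\le-\big(1-\mathcal O(\alpha+\delta)\big)K\min\{|g|,a\}\le-\lambda\min\{|g|,a\}.
$$

Put $\zeta=\hat\theta-\theta_a$. While $|\zeta|>a$, (C.2) gives $|g|>a/2$, so $|g|$ decreases at speed at least $\lambda a/2$. Initially $|g|\le2\kappa|\zeta(0)|$. Hence the ball $|\zeta|\le a$ is reached by the stated time $t_*$.

For $|\zeta|\le2a$, integrating $g'$ along the segment from $\theta_a$ to $\hat\theta$ gives $x=\zeta+\mathcal O(\alpha|\zeta|)$. There, (14) yields

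$$
\frac d{dt}|\zeta|\le-\big(1-\mathcal O(\alpha+\delta)\big)K\min\{|\zeta|,a\}\le-\lambda\min\{|\zeta|,a\}.
$$

The solution therefore stays in the ball $|\zeta|\le a$, and (3) holds. □

## Appendix D. Proof of Theorem 3

Let $x=\hat\theta-\bar\theta$, and let $F(t)$ be the supremum of $|x(t)|$ over all delay sequences. The proof has four parts.

**A. Statement 3.** Fix a run and a time $t$. Change the delays so that every packet sent by time $t$ and not received earlier arrives at $t$, and give all later packets the delay $D$. By causality, $x(t)$ is unchanged, and $x$ is now affine on $[t,t+D]$. Thus $(1-\beta)x(t)=x(t+\beta D)-\beta x(t+D)$ for $0<\beta<1$, and

$$
(1-\beta)F(t)\le F(t+\beta D)+\beta F(t+D). \tag{D.1}
$$

Under the hypothesis of statement 3, $\sup_t\mathrm e^{\lambda t}F(t)$ is finite and positive. Multiplying (D.1) by $\mathrm e^{\lambda t}$ and taking suprema gives

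$$
1-\beta\le\mathrm e^{-\lambda\beta D}+\beta\mathrm e^{-\lambda D}.
$$

Subtract 1, divide by $\beta$ and let $\beta\downarrow0$ to obtain $\lambda D\le1+\mathrm e^{-\lambda D}$. Since $\mathrm e^{-1.28}<0.28$, this forces $\lambda D<1.28$.

**B. An unfavorable run.** From now on, $n=1$ and (3) holds. In any run,

$$
t_k\ge t_*\ \text{ and }\ x(t_k)>0\quad\Longrightarrow\quad u_k\le-\lambda x(t_k). \tag{D.2}
$$

Indeed, delivering packet $k$ at once changes neither $u_k$ nor $x(t_k)$, and (3) must hold in that run too.

If $F$ vanished on a half-line, repeated use of (D.1) with $\beta=\frac12$ would give $F(0)=0$, which is false. So some run has $x(t')\ne0$ at a time $t'\ge t_*+D$. By symmetry, assume $x(t')>0$. Give the delay $D$ to every packet that has not arrived before $t'$. This leaves $x(t')$ unchanged. By (3) and continuity, $x$ is nonnegative and nonincreasing on $[t_*,\infty)$.

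Suppose that $x$ reaches zero at a first time $t''>t'$. It then stays at zero, so a zero packet arrives at $t''$. That packet was sent at time $t''-D>t_*$, when $x$ was positive. This contradicts (D.2).

Thus $x$ stays positive and tends to zero. It cannot be eventually affine, so infinitely many packets are sent. With $b_k=t_k+D$, we have for all large $k$

$$
x>0,\qquad \dot x=u_k\le-\lambda x(t_k)\quad\text{on }[b_k,b_{k+1}). \tag{D.3}
$$

**C. Statement 1.** Put $\tau_k=t_{k+1}-t_k\ge h$, and write $x(b_k+s)=x(b_k)(1-c_ks)$ for $0\le s\le\tau_k$. By (D.3),

$$
c_k\tau_k<1,\qquad c_k\ge\lambda\frac{x(t_k)}{x(b_k)}\ge\lambda. \tag{D.4}
$$

Let $c_*=\liminf c_k\in[\lambda,1/h]$ and fix $c\in(0,c_*)$. For large $j$, the logarithmic decay rate $\rho=-\dot x/x$ satisfies

$$
\rho(b_j+s)\ge p(s):=\frac c{1-cs},\qquad 0\le s<\tau_j.
$$

Let $\bar p$ be the $h$-periodic function equal to $p(h-r)$ for $0\le r<h$, and put $\Phi(r)=\int_0^r\bar p$. Since $\bar p$ decreases on each period, its integral over any interval of length $r$ is at most $\Phi(r)$. Hence $\Phi$ is subadditive.

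We claim that, for large $j$ and $0\le r\le\tau_j$,

$$
\int_{b_{j+1}-r}^{b_{j+1}}\rho\ \ge\int_{\tau_j-r}^{\tau_j}p\ \ge\ \Phi(r). \tag{D.5}
$$

The function $p$ is increasing and $\tau_j\ge h$. For $r\le h$, the middle integral is therefore at least $\int_{h-r}^hp=\Phi(r)$. For $r>h$, it is at least $\int_0^rp\ge\Phi(h)+(r-h)p(h)\ge\Phi(r)$. This proves the claim.

The interval $[t_k,b_k]$ has length $D$ and splits into pieces of the type in (D.5). Subadditivity and (D.4) give $c_k\ge\lambda\mathrm e^{\Phi(D)}$ for large $k$. With $z=1-ch$, direct integration yields

$$
\mathrm e^{\Phi(D)}=z^{-m}\,\frac{f+(1-f)z}{z}=\frac{J(z)}h.
$$

Hence $hc_*\ge\lambda J(1-ch)$. Let $c\uparrow c_*$ and put $z_*=1-c_*h$. Since $J(z)\to\infty$ as $z\downarrow0$, we have $z_*\in(0,1)$ and $1-z_*\ge\lambda J(z_*)$. By (7), $\lambda\le\Lambda$.

**D. Statement 2.** Renumber the packets so that $t_0\ge t_*$ and (D.3) holds for all $k\ge0$. For $j\ge1$, let $z_j=x(t_j)/x(t_{j-1})\in(0,1]$. Let $W(t)=\{j\ge1:t-D<t_j\le t\}$, and define

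$$
w(t)=\#W(t),\qquad B(t)=\sum_{j\in W(t)}(1-z_j),\qquad Y(t)=\prod_{j\in W(t)}z_j^{-1}.
$$

If $t\ge b_0$ lies in $[t_k,t_{k+1})$, the held packet has index $k-w(t)$. So (D.3) reads $-\dot x(t)/x(t_k)\ge\lambda Y(t)$. Each index belongs to $W$ for a duration $D$, and integration gives

$$
\lambda\int_{b_0}^tY\le1+\sum_{j\ge1:\ t_j\le t}(1-z_j)\le1+w(t)+\frac1D\int_{t_0}^tB. \tag{D.6}
$$

Apply the AM–GM inequality to the $w$ numbers $z_j$, $j\in W$, together with $\lambda DY$. Their product is $\lambda D$, so

$$
B-\lambda DY\le\psi(w):=w-(w+1)(\lambda D)^{1/(w+1)}.
$$

With $v=\log(\lambda D)/(w+1)$, we have $\psi'=1-(1-v)\mathrm e^v\ge0$ and $\psi''=-v^2\mathrm e^v/(w+1)\le0$. Therefore the affine function $L$ that agrees with $\psi$ at $m$ and $m+1$ is nondecreasing and dominates $\psi$ at all nonnegative integers. By (D.6), for a constant $C_0$,

$$
\int_{b_0}^tL(w)\ge-Dw(t)-C_0.
$$

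The hypothesis gives $\int_{b_0}^tw\le Dt/h+o(t)$. In particular, $w(t)$ is bounded along some sequence $t\to\infty$. Dividing by $t$ and passing to the limit along this sequence, we obtain

$$
0\le L(D/h)=(1-f)\psi(m)+f\psi(m+1).
$$

If $\ell=D/h$ is an integer, this says $\psi(\ell)\ge0$, that is, $\lambda D\le(\ell/(\ell+1))^{\ell+1}$.

If $h\ge D$, then $m=0$ and $f=D/h$, and it says $f(1-2\sqrt{\lambda D})\ge(1-f)\lambda D$. It follows that $\lambda D\le\frac14$ and $(1-\sqrt{\lambda D})^2\ge\lambda h$, so $\sqrt{\lambda h}+\sqrt{\lambda D}\le1$.

By (8) and (9), $\lambda\le\Lambda(h,D)$ in both cases. □
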